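# Divergence of the $p$-version of the Virtual Element Method with orthonormal moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $p$-version of the Virtual Element Method for the two-dimensional Poisson problem, with the "dofi-dofi" stabilization built on Gauß–Lobatto values and $L^2$-orthonormal moments, as proposed by Antonietti, Mascotto and Verani. On any fixed Cartesian mesh of squares of a nonconvex polygon, such as the L-shaped domain, we prove that the discrete solution with right-hand side $f=1$ diverges: its energy error is $p^{2/3+o(1)}$. Its computable $L^2$ projection blows up at the same rate, also in the maximum norm. Its energy projection instead converges at the finite element rate $p^{-4/3}$, up to a logarithm. It follows that the coercivity constant of the stabilization on a square is $p^{-4+o(1)}$. On an arbitrary fixed polygonal mesh, we prove that the energy error is unbounded for generic $f\in H^s$, for every $0\le s<1$.

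## Introduction

The Virtual Element Method (VEM) [5] discretizes elliptic problems on polygonal meshes by adding a stabilization to a polynomially consistent bilinear form. Its $p$- and $hp$-versions were analysed in [6, 7]. There the error is bounded by best approximation errors times a *pollution factor*, which depends on the degree $p$ through the stability constants.

In order to construct a $p$-multigrid solver, Antonietti, Mascotto and Verani [1] took the internal moments against an $L^2$-orthonormal basis, and stabilized with the Euclidean product of the degrees of freedom. They bounded the two stability constants by $c_*(p)\gtrsim p^{-6}$ and $c^*(p)\lesssim p^4$. Orthonormal moments avoid the exponential ill-conditioning observed with monomials, and they are recommended for high degrees in [13]. On the basis of numerical tests, the $p$-explicit stability bounds are regarded as pessimistic, and the pollution as mild; see [7, 9, 13] and the survey [14, Section 5.1]. We know of no published proof that it occurs at all for this method.

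It is observed in [1] that the vector returned by the solver can be turned into a function in two ways: in the standard virtual space, or in the auxiliary space on which the multigrid hierarchy is built. The first is preferred there for its approximation properties. The aim of this paper is to decide whether either function converges to the exact solution.

Neither does, already for $-\Delta u=1$ on an L-shaped domain made of three squares. On Cartesian meshes of squares we determine the exact rate of blow-up, $p^{2/3+o(1)}$. This is a loss of two powers of $p$ with respect to finite elements. We also prove that the elementwise energy projection of the discrete solution converges at almost the finite element rate. Since this projection is what numerical tests such as those in [13] measure, they cannot detect the divergence.

The proof examines the Cauchy transform of the nonpolynomial part of the solution, which decays outside the element at a rate given by a two-variable extremal function. If that part were smaller than claimed, a blow-up at the reentrant corner would produce an entire function with contradictory properties. We borrow several classical tools: the Bernstein–Walsh–Siciak theory [12], the similarity principle of Bers and Vekua [17], Rellich's multiplier, and Bernstein's idea of rescaling polynomial approximants to entire functions.

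The paper is organized as follows. Section 1 presents the method and the main results. Section 2 studies the Cauchy transform. Upper and lower bounds are proved in Sections 3 and 4, respectively. Section 5 deals with general meshes.

We use standard Sobolev notation, and $|\cdot|_{1,\mathcal T}$ is the broken seminorm. The constants in $\lesssim$ and $\approx$ do not depend on $p$, which is always taken large enough. We set $n=\log p$, and $n^C$ denotes a fixed power of $n$ that may change from line to line. Points $x$ and outer normals $\mathbf n$ are identified with complex numbers, $z=x_1+ix_2$.

## 1 The model problem and the main results

### 1.1 The $p$-version Virtual Element Method

Let $\Omega$ be a bounded Lipschitz polygon, and let $u\in H^1_0(\Omega)$ solve $-\Delta u=f$. Let $\mathcal T$ be a fixed conforming mesh of simple polygons. The space $V_p(E)$ consists of the $v\in H^1(E)$ such that $\Delta v\in\mathbb P_{p-2}$ and $v|_{\partial E}$ is continuous and of degree at most $p$ on each edge. The corresponding subspace of $H^1_0(\Omega)$ is $V_p$.

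We denote by $\Pi_k$ the elementwise $L^2$ projector onto $\mathbb P_k$, and set $\Pi=\Pi_{p-2}$. The elementwise $H^1$ projector onto $\mathbb P_p$ that preserves mean values is $\Pi^\nabla$. A function in $V_p(E)$ is determined by $\Pi v$ and by its values on the set $\mathcal N^E$ of Gauß–Lobatto nodes of $\partial E$. By Parseval's identity, the stabilization of [1] is
$$S^E(v,v')=b^E(v,v')+\sigma_E(\Pi v,\Pi v')_{0,E},\qquad b^E(v,v')=\sum_{\xi\in\mathcal N^E}v(\xi)v'(\xi),$$
with $\sigma_E=|E|^{-2}$. We allow any constants $\sigma_E>0$ independent of $p$. The discrete solution $u_p\in V_p$ satisfies, for all $v\in V_p$,
$$a_p(u_p,v):=\sum_{E}\Big[(\nabla\Pi^\nabla u_p,\nabla\Pi^\nabla v)_{0,E}+S^E(u_p-\Pi^\nabla u_p,\,v-\Pi^\nabla v)\Big]=(\Pi f,v)_{0,\Omega}.\tag{1}$$

### 1.2 Main results

**Theorem 1.1.** *Let $\Omega$ be nonconvex, let $\mathcal T$ consist of squares of a Cartesian grid, and let $f=1$. Then*
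$$|u-\Pi^\nabla u_p|_{1,\mathcal T}\lesssim p^{-4/3}(\log p)^{5/24}.$$
*Moreover, let $\mathcal E_p$ be any of the errors $|u-u_p|_{1,\Omega}$, $|u-\Pi u_p|_{1,\mathcal T}$ and $\|u-\Pi u_p\|_{L^\infty(\Omega)}$. For every $\eta>0$ and all sufficiently large $p$,*
$$p^{2/3-\eta}\le \mathcal E_p\lesssim p^{2/3}(\log p)^{5/24}.$$

**Remark 1.** Among all functions in $H^1(E)$ with given trace and given $\Pi v$, the one in $V_p(E)$ has least energy. Hence every conforming reconstruction from the computed trace and moments diverges, including the one in the auxiliary space of [1].

**Corollary 1.2.** *Let $c_*(p)$ be the largest constant such that $c_*(p)|v|_{1,E}^2\le S^E(v,v)$ on $V_p(E)\cap\ker\Pi^\nabla$. Then $c_*(p)\gtrsim p^{-4}$ on every polygon, and $c_*(p)=p^{-4+o(1)}$ on a square.*

**Theorem 1.3.** *Let $\Omega$ and $\mathcal T$ be arbitrary, and let $0\le s<1$. The norm of the map $f\mapsto u_p$ from $H^s(\Omega)$ to $H^1_0(\Omega)$ is $\gtrsim p^{1-s}$. Consequently, $\limsup_p|u-u_p|_{1,\Omega}=\infty$ for all $f$ in a dense $G_\delta$ subset of $H^s(\Omega)$.*

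### 1.3 Polynomial estimates

For $v\in\mathbb P_p(E)$ we have [3, 7, 15]
$$|v|_1+\|v\|_\infty\lesssim p^2\|v\|_0,\quad \|v\|_{0,\partial E}\lesssim p\|v\|_0,\quad \|v\|_0\lesssim p^2\|v\|_{-1},\quad \|v\|_\infty\lesssim n^{1/2}\|v\|_1 .\tag{2}$$
For $v\in H^1(E)$ we have $\|v-\Pi_kv\|_0\lesssim k^{-1}|v|_1$.

Let $\xi_j=\sin^2(\theta_j/2)$ and $\rho_j$ be the Gauß–Lobatto nodes and weights on $[0,1]$. The rule is exact on $\mathbb P_{2p-1}$, and $\|v\|_0^2\le\sum\rho_jv(\xi_j)^2\le3\|v\|_0^2$ on $\mathbb P_p$. Furthermore [8, 16],
$$\theta_{j+1}-\theta_j\approx \frac1p,\qquad \rho_j\approx \frac1{p^2}+\frac{\sin\theta_j}p,\qquad \rho_j\sim\frac{\pi\sin\theta_j}{2p}\ \text{ as }p\sin\theta_j\to\infty .\tag{3}$$
The Lagrange polynomials of these nodes satisfy $\sum l_j^2\le1$ on $[0,1]$, see [10].

**Lemma 1.4.** *For $v\in V_p(E)$,*
$$\|v\|_{\infty,\partial E}^2\le b^E(v,v)\lesssim p^2\|v\|^2_{0,\partial E},\qquad |v|_{1,E}\lesssim p^2S^E(v,v)^{1/2}.$$
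*If $E=(0,1)^2$, then also $p\int_{\partial E}|z|^{-1/2}v^2\lesssim b^E(v,v)$.*

*Proof.* The first two bounds follow from the facts above. Let $v_H$ be the harmonic function with the same trace as $v$, and let $v_0=v-v_H$. Markov's inequality on the edges and the maximum principle give $|v_H|_1+p^2\|v_H\|_0\lesssim p^2b^E(v,v)^{1/2}$. By (2),
$$|v_0|_1^2=-(\Delta v_0,\Pi v_0)\lesssim p^2|v_0|_1\|\Pi v_0\|_0 .$$
This proves the third bound.

For the last one, put $\varpi=x(1-x)$ and let $v\in\mathbb P_p$ vanish at $0$ and $1$. The inequality
$$\int_0^1\varpi^{-t}v^2\le\sum_{0<j<p}\rho_j\,\varpi(\xi_j)^{-t}v(\xi_j)^2$$
holds for $t=0$, and for $t=1$ by exactness. By Stein–Weiss interpolation it holds for $t=1/2$, where the weights on the right are $\lesssim1/p$. The two endpoint Lagrange polynomials satisfy $|l|\le1$ and $\|l\|_0\lesssim1/p$, whence $\int\varpi^{-1/2}l^2\lesssim1/p$. ∎

In Sections 2–4 we work under the assumptions of Theorem 1.1. After scaling, the squares have side one. Three parameters will recur:
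$$\ell=\frac{n^2}{p^2},\qquad \delta=\frac{n^{1/2}}{p^2},\qquad \varepsilon_p=p^{-1/2}\delta^{5/12}=p^{-4/3}n^{5/24}.$$

## 2 The Cauchy transform of a virtual function

Let $E=(0,1)^2$; we drop the index $E$. Let $Q$ be the open first quadrant, $\Gamma=\partial Q$, $\Sigma=\mathbb C\setminus\overline Q$ and $\mathbf d=-e^{i\pi/4}$. The function $\psi(z)=(z/\mathbf d)^{2/3}$ maps $\Sigma$ onto the right half-plane.

For $w\in V_p(E)\cap\ker\Pi^\nabla$ we set
$$D(a)=\oint_{\partial E}\frac{w(z)}{z-a}\,dz,\qquad \mathcal M(w)=\min\big\{|w|_1,\ \|\Pi w\|_\infty+\|w\|_{\infty,\partial E}\big\}.$$
Since $\mathbf n\,|dz|=-i\,dz$, for every complex $\phi\in\mathbb P_p$ we have $-iD(a)=\int_E\nabla w\cdot\nabla(\log(\cdot-a)-\phi)$. We may either apply the Cauchy–Schwarz inequality, or integrate by parts and use $\Delta\phi\in\mathbb P_{p-2}$. This gives
$$|D(a)|\lesssim\mathcal M(w)\,\|\log(\cdot-a)-\phi\|_{W^{2,1}(E)}.\tag{4}$$

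### 2.1 An extremal function

For $\zeta\in\mathbb C^2$ and $a\in\mathbb C$, define
$$[\zeta]=\zeta_1+i\zeta_2,\qquad m(\zeta)=\max_j2\big|\operatorname{Im}\sqrt{\zeta_j}\big|,\qquad W(a)=\inf_{[\zeta]=a}m(\zeta).$$
The function $m^2=\max_j2(|\zeta_j|-\operatorname{Re}\zeta_j)$ is sublinear. Moreover $\big|\zeta_j-|\zeta_j|\big|\le|\zeta_j|^{1/2}m(\zeta)$, so that
$$|\zeta|\lesssim|[\zeta]|+m(\zeta)^2.\tag{5}$$
Hence the infimum is attained, and $W^2$ is sublinear, Lipschitz, and vanishes exactly on $\overline Q$. In particular $W(sa)=s^{1/2}W(a)$ for $s>0$.

We shall use the variables $x_j=\sin^2(\theta_j/2)$. We write $|\theta|$ for the distance to $2\pi\mathbb Z^2$, so that $|\theta|^2\approx|x|$. For $0<\lambda\le1$ and smooth $v$ on $\overline E$,
$$|\partial_\theta^jv|\le \frac{A\,\lambda^{-|j|/2}}{(1+|\theta|/\sqrt\lambda)^{4}}\ \ (|j|\le4)\quad\Longrightarrow\quad|\partial_x^jv|\lesssim \frac{A\,\lambda^{-|j|}}{(1+|x|/\lambda)^{2}}\ \ (|j|\le2).\tag{6}$$
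Indeed, $\partial_{x_k}=(2/\sin\theta_k)\partial_{\theta_k}$, which settles the region $|\sin\theta_k|\ge\sqrt\lambda$. Elsewhere one uses Taylor's formula, since odd derivatives in $\theta_k$ vanish where $\sin\theta_k=0$.

### 2.2 Decay estimates

**Lemma 2.1.**

*(i) If $pW(a)\ge21n$ or $\operatorname{dist}(a,E)\ge p^{-1/2}$, then $|D(a)|\lesssim p^{-12}(1+|a|)^{-1}\mathcal M(w)$.*

*(ii) Fix $R>0$. If $|a|\le R\ell$ and $pW(a)\ge3$, then $|D(a)|\le n^C e^{-pW(a)}\mathcal M(w)$.*

*Proof.* Let $\zeta_j=\sin^2(\theta_j/2)$ with $|\operatorname{Im}\theta_j|\le\beta=O(n/p)$. Then $m(\zeta)\le2\sinh(\beta/2)\le\beta+1/p$. If $W(a)\ge\beta+2/p$, the Lipschitz continuity of $W^2$ gives $|[\zeta]-a|\gtrsim p^{-2}$. The values $[\zeta]$ fill a convex set, the sum of two ellipses. So $\Phi(\theta)=\log([\zeta]-a)$ is holomorphic, periodic, and even in each variable. Its Fourier series is the Chebyshev series of $\log(\cdot-a)$.

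(i) Take $\beta=20n/p$. In both cases $|[\zeta]-a|\gtrsim p^{-2}(1+|a|)$. The nonconstant Chebyshev coefficients are therefore $\lesssim p^2(1+|a|)^{-1}e^{-\beta|k|_1}$. Truncate at $|k|_1\le p$. By Markov's inequality, the claim follows from (4) and $\sum_{|k|_1>p}|k|^4e^{-\beta|k|_1}\lesssim p^{-14}$.

(ii) Take $\beta=W(a)-2/p$, so that $1\le\beta p\lesssim n$. By (5), $|\theta|^2+p^{-2}\lesssim n^2|[\zeta]-a|$. The fourth derivatives of $\Phi$ are thus bounded by $n^Cp^4(1+p|\theta|)^{-4}$. The same holds for the average $\Phi_\beta$ of the four functions $\Phi(\theta_1\pm i\beta,\theta_2\pm i\beta)$.

Choose $\mu$ on $\mathbb R^2$, even in each variable, with $\mu=0$ for $|k|_1\le p-p/n$, $\mu=1$ for $|k|_1\ge p$, and $|\partial^j\mu|\lesssim(n/p)^{|j|}$. Let $\phi\in\mathbb P_p$ have Fourier coefficients $(1-\mu(k))\widehat\Phi_k$. Then
$$\Phi-\phi=J*\Delta_\theta^2\Phi_\beta,\qquad \widehat J(k)=\frac{\mu(k)}{|k|^4\cosh\beta k_1\cosh\beta k_2}.$$
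For each $j$ we have $|\partial^j\widehat J|\le n^Cp^{-4-|j|}e^{-\beta p}e^{-|k|_1/p}$. Hence
$$\int_{\mathbb R^2}|\partial^jJ|\,(1+p|\theta|)^4\le n^Cp^{|j|-4}e^{-\beta p}.$$
So (6) applies to $\Phi-\phi$ with $\lambda=p^{-2}$ and $A=n^Ce^{-\beta p}$. Its $W^{2,1}(E)$ norm is $\lesssim nA$, and (4) concludes the proof. ∎

To obtain bounds up to $\Gamma$, we average over dilations. Fix $\chi\in C_c^\infty(1,2)$ with $\chi\ge0$ and $\int\chi=1$, and put
$$g^+(z)=\int g(sz)\chi(s)\,ds,\qquad g^-(z)=\int g(z/s)\chi(s)\,ds.$$
The Cauchy transform of $\chi$ is bounded and decays at infinity, so
$$\Big|\int\frac{\chi(s)\,ds}{z-sa}\Big|\lesssim\frac1{|z|+|a|}\qquad(z/a\notin[1,2]).\tag{7}$$
By Lemma 1.4 and the Cauchy–Schwarz inequality,
$$|D^+(a)|\lesssim p^{-1/2}|a|^{-1/4}\,b(w,w)^{1/2}\qquad(a\in\Sigma).\tag{8}$$
The same bound holds for $D$ itself on the ray $a=t\mathbf d$, $t>0$.

## 3 Upper bounds

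We first recall the structure of $u$, see [11]. Near a corner, let $\Omega$ be given by $0<\arg z<\omega$, with $\omega\in\{\pi/2,3\pi/2\}$. Then, with a convergent series,
$$u=-\frac{x_2^2}2-\frac1{2\omega}\operatorname{Im}(z^2\log z)+\sum_{k\ge1}\alpha_k\operatorname{Im}z^{k\pi/\omega}.\tag{9}$$
At a reentrant corner $\alpha_1>0$. Indeed, on a small sector $u$ dominates the harmonic function with the same boundary values, whose first sine coefficient is positive. Away from the corners, $u$ continues analytically across $\partial\Omega$ by reflection.

By [4], for every $k$ there is $u^k\in H^1_0(\Omega)$, elementwise of degree at most $k$ in each variable, with
$$|u-u^k|_{1,\Omega}\lesssim k^{-4/3}.\tag{10}$$

**Lemma 3.1** (consistency). *For every $E\in\mathcal T$ and $w\in V_p(E)\cap\ker\Pi^\nabla$,*
$$|(\nabla u,\nabla w)_{0,E}|\lesssim\varepsilon_p\,S(w,w)^{1/2}.$$

*Proof.* Let $S(w,w)=1$, so that $\mathcal M(w)\lesssim p^2$. The function $H=2\partial_z(u+|z|^2/4)$ is holomorphic in $E$, and $(\nabla u,\nabla w)_{0,E}=\operatorname{Im}\oint wH\,dz$.

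By (9), $H$ continues to a neighbourhood of $\overline E$ slit along the four outer diagonals. There it is a combination of the functions $(z-\nu)^{-1/3}$, with $\nu$ a vertex, plus a bounded function. The jump of the latter across each slit is $O(t^{1/3})$ at distance $t$ from the vertex. We represent these terms by Cauchy's formula. By symmetry, it then suffices to bound
$$\int_0^\infty t^{-1/3}D(t\mathbf d)\,dt,\qquad\int_0^1t^{1/3}|D(t\mathbf d)|\,dt,$$
and $|D|$ at a fixed distance from $E$.

Lemma 2.1(i) bounds the last quantity, and the parts $t\ge C\ell$ of both integrals, by $Cp^{-10}$. The rest of the second integral is $\lesssim p^{-1/2}\ell^{13/12}\lesssim\varepsilon_p$.

Replacing $D$ by $D^+$ multiplies the first integral by a positive constant. By (8), $g=p^{1/2}a^{1/4}D^+$ is bounded in $\Sigma$. By Lemma 2.1(i), it is $O(p^{-9})$ on $\ell\mathcal B$, where $\mathcal B$ is a fixed closed disc in $\{W>21\}$. For $t\le C\ell$, the harmonic measure of $\ell\mathcal B$ in $\Sigma$ at $t\mathbf d$ is $\gtrsim(t/\ell)^{2/3}$. The two-constants theorem gives
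$$|g(t\mathbf d)|\lesssim e^{-cn(t/\ell)^{2/3}}=e^{-c(t/\delta)^{2/3}}.$$
The first integral is therefore $\lesssim p^{-1/2}\delta^{5/12}=\varepsilon_p$. ∎

From now on we write $r=\Pi^\nabla u_p$ and $w=u_p-r$.

**Theorem 3.2.** *We have $|u-r|_{1,\mathcal T}^2+\sum_ES^E(w,w)\lesssim\varepsilon_p^2$.*

*Proof.* Take $u_I=u^k$ with $k=\lfloor p/2\rfloor-1$. It belongs to $V_p$ and is elementwise in $\mathbb P_{p-2}$. For $v=u_p-u_I$ we have $v-\Pi^\nabla v=w$. By (1), (10) and Lemma 3.1,
$$a_p(v,v)=\sum_E\big[(\nabla(u-u_I),\nabla\Pi^\nabla v)_{0,E}+(\nabla u,\nabla w)_{0,E}\big]\lesssim\varepsilon_p\,a_p(v,v)^{1/2}.$$
Since $\Pi^\nabla v=r-u_I$, the claim follows. ∎

## 4 The lower bound

**Theorem 4.1.** *Let $E$ have a vertex at a reentrant corner of $\Omega$. For every $\eta>0$, we have $\mathcal M(w|_E)\ge p^{2/3-\eta}$ for all sufficiently large $p$.*

Before proving it, we derive its consequences.

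*Proof of Theorem 1.1 and Corollary 1.2.* The first estimate is in Theorem 3.2. Together with Lemma 1.4 and (2), that theorem gives
$$|w|_{1,\mathcal T}+|\Pi w|_{1,\mathcal T}+\|\Pi w\|_\infty\lesssim p^2\varepsilon_p .$$
The jumps and boundary values of $r$ are those of $-w$, hence $O(\varepsilon_p)$. Thus $\|r\|_{1,E}\lesssim1$, and $\|r\|_\infty\lesssim n^{1/2}$.

Write $\Pi u_p=r+(\Pi-I)(r-u_I)+\Pi w$. The middle term is $O(\varepsilon_p/p)$ in $L^2$, so it tends to zero in $L^\infty$ and in the broken $H^1$ seminorm. The three errors therefore differ from $|w|_{1,\mathcal T}$, $|\Pi w|_{1,\mathcal T}$ and $\|\Pi w\|_\infty$ by $O(n^{1/2})$.

The lower bounds now follow from Theorem 4.1. Here we use $\|w\|_{\infty,\partial E}\lesssim\varepsilon_p$ and $\|\Pi w\|_\infty\lesssim n^{1/2}|\Pi w|_1$, the latter because $\Pi w$ has zero mean. The corollary follows from Lemma 1.4 and from comparing Theorems 3.2 and 4.1 on an L-shaped domain. ∎

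The proof of Theorem 4.1 takes the rest of this section. We place $E=(0,1)^2$ with the corner at $0$. By (9), near $0$ in $E$,
$$2\partial_zu=c_0z^{-1/3}+O(|z|^{1/3}),\qquad c_0\ne0.$$

### 4.1 A nearly harmonic polynomial

Let $\bar\phi=\int_E\phi$. Define $q\in\mathbb P_p$, up to a constant, by
$$(\nabla q,\nabla\phi)=(\nabla r,\nabla\phi)-S(w,\phi-\bar\phi)\qquad\forall\phi\in\mathbb P_p.\tag{11}$$
Put $y=u-q$ and $\kappa=S(w,1)=b(w,1)=O(p^{1/2}\varepsilon_p)$.

Test (1) with $v\in V_p(E)\cap H^1_0(E)$, and use (11) with $\phi=\Pi^\nabla v$. This gives $(1,v)=(-\Delta q+\sigma\Pi w-\kappa,v)$. As $\Pi v$ is arbitrary,
$$\Delta y=\kappa-\sigma\Pi w,\qquad\|\Delta y\|_\infty+\|\Delta q\|_\infty\lesssim p^2\varepsilon_p.\tag{12}$$
Integrating by parts in (11) and inserting (12), we obtain
$$\int_{\partial E}v\,\partial_{\mathbf n}y=b(w,v)+(\nabla(u-r),\nabla v)\qquad\forall v\in\mathbb P_p.\tag{13}$$

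**Lemma 4.2.** *We have $|y|_1+\|\nabla y\|_{0,\partial E}\lesssim p\,\varepsilon_p$.*

*Proof.* Let $g=q-r$. By Lemma 1.4, $|S(w,\phi-\bar\phi)|\lesssim p\varepsilon_p(\|\phi\|_{0,\partial E}+\|\phi\|_0)$. Taking $\phi=g-\bar g$ in (11) gives $|g|_1\lesssim p\varepsilon_p$. Next take $\phi=(x-x_E)\cdot\nabla g\in\mathbb P_p$, where $x_E$ is the centre of $E$. Then
$$\tfrac14\|\nabla g\|_{0,\partial E}^2=(\nabla g,\nabla\phi)\lesssim p\varepsilon_p\big(\|\nabla g\|_{0,\partial E}+|g|_1\big).$$
It remains to treat $u-r=(u^p-r)+\sum_{j\ge0}(u^{2^{j+1}p}-u^{2^jp})$. By (2) and (10), the series converges in $H^{1+s}(E)$ for $s<2/3$. Applying the inverse trace inequality termwise,
$$\|\nabla(u-r)\|_{0,\partial E}\lesssim p\varepsilon_p+\sum_j(2^jp)^{-1/3}\lesssim p\varepsilon_p.\qquad∎$$

**Lemma 4.3.** *Let $\Psi$ be smooth on $\overline Q$, with $|\partial^j\Psi|\lesssim(1+|x|)^{-2-|j|}$ for all $j$. Let $p^{-2}\le\lambda\le1$ and $\Psi_\lambda=\Psi(\cdot/\lambda)$. There is a polynomial $v$, of degree at most $p/2$ in each variable, with*
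$$|v-\Psi_\lambda|\lesssim(p\sqrt\lambda)^{-1}(1+|x|/\lambda)^{-2}\quad\text{on }\overline E.\tag{14}$$
*Moreover,*
$$\int_{\partial E}\Psi_\lambda\,\partial_{\mathbf n}y=b(w,\Psi_\lambda)+O(\varepsilon_p),\qquad|b(w,\Psi_\lambda)|\lesssim\varepsilon_p(p\sqrt\lambda)^{1/2}.$$

*Proof.* The function $\Psi_\lambda$ satisfies the hypothesis of (6) with $A\lesssim1$. Let $J_0$ be a Schwartz function of integral one, even in each variable, with spectrum in $[-\frac12,\frac12]^2$. Let $v$ be the convolution in $\theta$ of $\Psi_\lambda$ with $p^2J_0(p\theta)$.

Since $p\sqrt\lambda\ge1$, the convolution preserves the hypothesis of (6), so $|v|_1\lesssim1$. The mean value theorem gives (14). By (3),
$$\sum_{\xi\in\mathcal N}(1+|\xi|/\lambda)^{-2}\lesssim p\sqrt\lambda .$$
This yields the last bound, and also $b(w,v-\Psi_\lambda)=O(\varepsilon_p)$. Finally $\|v-\Psi_\lambda\|_{0,\partial E}\lesssim1/p$, and we conclude by (13) and Lemma 4.2. ∎

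### 4.2 Rescaling at the corner

We argue by contradiction. Suppose that, for some $\eta\in(0,1/10)$ and along a sequence of degrees,
$$\mathcal M(w)\le p^{2/3-5\eta}.\tag{15}$$
Let $F=2\partial_zq$, a polynomial in $(x_1,x_2)$, and set
$$\hat w(Z)=p\delta^{-1/6}w(\delta Z),\qquad\hat D(Z)=p\delta^{-1/6}D^+(\delta Z),\qquad\hat F(Z)=\delta^{1/3}F^-(\delta Z).$$
By Lemma 1.4, Theorem 3.2 and (8),
$$\int_{\partial E/\delta}|Z|^{-1/2}\hat w^2\lesssim1,\qquad|\hat D|\le C_0|Z|^{-1/4}\ \text{ in }\Sigma.$$
We pass to a subsequence, independent of $\chi$, along which $\hat w$ converges weakly to some $w_\infty$ in $L^2(\Gamma,|Z|^{-1/2})$. By (7), $\hat D$ then converges pointwise in $\Sigma$ to
$$D_\infty(Z)=\int_\Gamma\frac{w_\infty^+(z)}{z-Z}\,dz.$$
We put $h=w_\infty/(\pi|Z|^{1/2})$, which belongs to $L^2(\Gamma,|Z|^{1/2})$.

**Lemma 4.4.** *On each open ray of $\Gamma$, $\delta^{1/3}(\partial_{\mathbf n}y)(\delta\,\cdot)\to h$ in the sense of distributions.*

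*Proof.* Consider the real ray; the other is symmetric. Let $\varphi\in C_c^\infty(0,\infty)$ and $\tilde\varphi(X)=\varphi(X)/(\pi\sqrt X)$. Extend both to smooth functions of compact support in $\overline Q$ that vanish on the other ray. Since $p\sqrt\delta=n^{1/4}$, we have $\varepsilon_p=o(\delta^{2/3})$, and Lemma 4.3 gives
$$\int\varphi_\delta\,\partial_{\mathbf n}y=\sum_jw(\xi_j)\varphi_\delta(\xi_j)+o(\delta^{2/3}).$$
By (3), $p\delta^{-1/2}\rho_j\tilde\varphi_\delta(\xi_j)=(1+o(1))\varphi_\delta(\xi_j)$ uniformly in $j$. Also $\sum_j|w\varphi_\delta|(\xi_j)\lesssim\varepsilon_p(p\sqrt\delta)^{1/2}=\delta^{2/3}$. So the sum above equals $p\delta^{-1/2}\sum_j\rho_j(w\tilde\varphi_\delta)(\xi_j)+o(\delta^{2/3})$.

Let $v$ approximate $\tilde\varphi_\delta$ as in (14). The quadrature rule is exact for $wv$. Replacing $\tilde\varphi_\delta$ by $v$ in the sum costs $O(\varepsilon_p)$, because $p\delta^{-1/2}\rho_j\lesssim(1+\xi_j/\delta)^{1/2}$. Replacing $v$ by $\tilde\varphi_\delta$ in the integral costs $O(\varepsilon_p)$, by the last bound of Lemma 1.4. Hence
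$$\delta^{-2/3}\int\varphi_\delta\,\partial_{\mathbf n}y=\int\hat w\tilde\varphi+o(1)\to\int h\varphi.\qquad∎$$

**Lemma 4.5.** *Let $c_1=c_0\int s^{1/3}\chi(s)\,ds$ and $R>0$. For $p\ge p_0(R)$, with a constant independent of $R$,*
$$|\hat F(Z)-c_1Z^{-1/3}|\lesssim|Z|^{-3/4}$$
*whenever $0<|Z|\le Rn^{3/2}$ and either $Z\in\Gamma$, or $Z\in Q$ and $|Z|\ge n^{-1/2}$.*

*Proof.* It suffices to show that $|(2\partial_zy)^-(z)|\lesssim p^{1/2}\varepsilon_p|z|^{-3/4}$ at $z=\delta Z$. For $z\in\Gamma$ with $|z|\le p^{-2}$, Lemma 4.2 gives the stronger bound $p\varepsilon_p|z|^{-1/2}$.

Let now $z\in Q$ with $p^{-2}\le|z|\le R\ell$; points of $\Gamma$ follow by continuity. Apply Green's formula on $E$ with the Neumann function $-\frac1{2\pi}\log|(z^2-\xi^2)(z^2-\bar\xi^2)|$ of the quadrant. By (12) and Lemma 4.2, the volume term and the two far edges contribute $O(|z|\log(1/|z|)\,p^2\varepsilon_p)$ to $2\partial_zy$. Therefore
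$$(2\partial_zy)^-(z)=\frac1{|z|}\int_{\Gamma\cap\partial E}k\Big(\frac{\xi^2}{|z|^2}\Big)\,\partial_{\mathbf n}y(\xi)\,|d\xi|+O(n^C\varepsilon_p),$$
where, with $\omega=z/|z|$,
$$k(t)=-\frac2\pi\int\frac{s\omega}{\omega^2-s^2t}\,\chi(s)\,ds,\qquad t\in\mathbb R.$$
This is the Cauchy transform of a smooth density on a segment. Hence $|k^{(j)}(t)|\lesssim(1+|t|)^{-1-j}$, uniformly in $\omega$.

Multiply $k(x_1^2-x_2^2)$ by a smooth cut-off that equals one on $\Gamma$ and, for large $|x|$, is homogeneous of degree zero and vanishes near the diagonal. The product is admissible in Lemma 4.3, which we apply with $\lambda=|z|$. The far edges again contribute $O(\varepsilon_p)$ to $(2\partial_zy)^-$. We obtain the bound $|z|^{-1}\varepsilon_p(p\sqrt{|z|})^{1/2}$, as required. ∎

### 4.3 Continuation outside the element

The next lemma is the only place where (15) is used. Set
$$\tau=\frac{2-3\eta}{2-4\eta}>1,\qquad s_0=\tau^{1/2}.$$

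**Lemma 4.6.** *Along a further subsequence, $\hat F$ converges locally uniformly on $\overline Q$ to an entire function $G$. The products $G(Z)D_\infty(Z)$ and $G(s_0Z)D_\infty(Z)$ grow at most polynomially as $Z\to\infty$ in $\Sigma$.*

*Proof. Step 1: extension.* Fix $R>0$ and $\eta'\le\eta/(2\sqrt R)$. There is a Lipschitz map $a\mapsto\zeta(a)\in\mathbb C^2$ with
$$[\zeta(a)]=a,\qquad\zeta(a)=(\operatorname{Re}a,\operatorname{Im}a)\ \text{ on }\overline Q,\qquad m(\zeta(a))\le W(a)+\eta'|a|^{1/2}.$$
To construct it, divide $\Sigma$ into thin sectors, choose minimizers on their sides, and interpolate real-linearly. The last inequality holds because $m^2$ is sublinear and $W^2$ is Lipschitz.

Extend $\hat F$ to $\mathbb C$ by $\hat F(Z)=\delta^{1/3}F^-(\zeta(\delta Z))$. From $[\zeta(a)]=a$ we get $\bar\partial\zeta_2=i\,\bar\partial\zeta_1$. Hence
$$\bar\partial\hat F=\delta^{4/3}\,\bar\partial\zeta_1\cdot\big((\partial_1+i\partial_2)F^-\big)(\zeta),\qquad\text{while}\quad(\partial_1+i\partial_2)F=\Delta q.$$

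The Bernstein–Walsh inequality on the square [12] states that $|P(\zeta)|\le\|P\|_{\infty,E}\exp(p\max_j|\operatorname{Im}\theta_j|)$ for $P\in\mathbb P_p$ and $\zeta_j=\sin^2(\theta_j/2)$. Here $\max_j|\operatorname{Im}\theta_j|=m(\zeta)+O(|\zeta|^{3/2})$ for small $\zeta$. We apply it with (12) and with $\|F\|_\infty\lesssim p^2|q|_1\lesssim p^2$. Writing $\mathcal W(Z)=pW(\delta Z)$, we obtain
$$|\hat F|\le p^3e^{\mathcal W},\qquad|\bar\partial\hat F|\le p^{-2+\eta}e^{\mathcal W}\qquad(|Z|\le Rn^{3/2}).\tag{16}$$

*Step 2: a comparison principle.* Let $N(Z)=C_1Z^{-3/4}(1+\psi(Z))$ and $g=\hat F/N$ on $\Sigma_R=\Sigma\cap\{|Z|<Rn^{3/2}\}$. By Lemma 4.5 we may fix $C_1$, independent of $R$, so that $|g|\le1$ on the straight sides of $\Sigma_R$. By (16), $|g|\le p^4e^{\mathcal W}$ and $|\bar\partial g|\le p^{-2+2\eta}e^{\mathcal W}$.

Let $U:\Sigma_R\to[0,\infty]$ be continuous and superharmonic, with $U\ge\mathcal W-(2-3\eta)n$. We claim that
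$$\log|g|\le U+4+CR^{-2/3}\operatorname{Re}\psi\qquad(Z\in\Sigma,\ |Z|\le Rn^{3/2}/2).\tag{17}$$

Let $\omega_R$ be the harmonic measure of the arc of $\partial\Sigma_R$, and put $\tilde U=U+6n\omega_R$. Then $\limsup(\log|g|-\tilde U)\le0$ on $\partial\Sigma_R$, except possibly at the two ends of the arc.

On the open set $\mathcal A=\{\log|g|>\tilde U\}$ we have $|\bar\partial g/g|\le p^{-\eta}$. Let $\Theta$ be the convolution of $1_{\mathcal A}\,\bar\partial g/g$ with $1/(\pi Z)$. Then $|\Theta|\le2$, and $ge^{-\Theta}$ is holomorphic in $\mathcal A$. The function $\log|ge^{-\Theta}|-\tilde U$ is subharmonic and bounded above in $\mathcal A$. Its upper limit on $\partial\mathcal A$ is at most $2$, with at most two exceptional points. By the maximum principle, $\log|g|\le\tilde U+4$. Since $n\omega_R\lesssim R^{-2/3}\operatorname{Re}\psi$ in the stated range, (17) follows.

*Step 3: the limit.* For a small fixed $R_0$ we have $\mathcal W\le n$ on $\Sigma_{R_0}$, so $U=0$ is admissible there. Then (17) and Lemma 4.5 bound $\hat F$ on every circle centred at $0$. By (16), $\bar\partial\hat F\to0$ locally uniformly in $\mathbb C$. The Cauchy–Pompeiu formula and Montel's theorem give an entire limit $G$ along a subsequence, and for some $\gamma_0$
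$$\log|G/N|\le4+\gamma_0\operatorname{Re}\psi\quad\text{in }\Sigma.\tag{18}$$
The function $G$ is determined by its values in $Q$. Hence the extensions built with any smaller $\eta'$ converge to $G$ as well.

*Step 4: growth.* We may assume $G\not\equiv0$ and $D_\infty\not\equiv0$. The function $U_p=-\log(|Z|^{1/4}|\hat D|/C_0)$ is nonnegative and superharmonic in $\Sigma$. Denote its limit by $U_\infty$.

By Lemma 2.1(ii) and (15), $|\hat D|\le n^Cp^{2-5\eta}e^{-\mathcal W}$ on the part of $\Sigma_R$ where $\mathcal W\ge3$. Thus $U_p\ge\mathcal W-(2-4\eta)n$ on all of $\Sigma_R$. Since $\tau\mathcal W(Z/\tau^2)=\mathcal W(Z)$, the function $U=\tau U_p(\cdot/\tau^2)$ is admissible in (17). Letting $p\to\infty$ and then $R\to\infty$, we find
$$\log|G/N|\le4+\tau U_\infty(\cdot/\tau^2)\quad\text{in }\Sigma.\tag{19}$$

For a nonnegative superharmonic $U$ on $\Sigma$, set $\gamma(U)=\inf U/\operatorname{Re}\psi$. This is the mass at infinity in the Riesz–Martin representation on the half-plane [2], so it is additive in $U$. Let $\gamma=\gamma(U_\infty)$. Then
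$$|D_\infty|\le C_0|Z|^{-1/4}e^{-\gamma\operatorname{Re}\psi},\qquad\gamma\big(\tau U_\infty(\cdot/\tau^2)\big)=\tau^{-1/3}\gamma.$$
By (18), $U'=4+\gamma_0\operatorname{Re}\psi-\log|G/N|$ is nonnegative and superharmonic. By (19) and additivity, $\gamma(U')\ge\gamma_0-\tau^{-1/3}\gamma$. This means that
$$|G|\le e^4|N|\exp(\tau^{-1/3}\gamma\operatorname{Re}\psi).$$
As $\psi(s_0Z)=\tau^{1/3}\psi(Z)$, the lemma follows. ∎

### 4.4 Proof of Theorem 4.1

Since $\partial_{\mathbf n}q=\operatorname{Re}(\mathbf nF)$, Lemmas 4.4 and 4.6 give
$$\operatorname{Re}\big(\mathbf n\,(c_1Z^{-1/3}-G)\big)=h^-\quad\text{on }\Gamma\setminus\{0\}.\tag{20}$$
Let $K(Z)=s_0^{1/3}G(s_0Z)-G(Z)$. This dilation leaves $Z^{-1/3}$ unchanged. By Lemma 4.5 and (20),
$$|K|\lesssim|Z|^{-3/4}\ \text{ on }\overline Q,\qquad\operatorname{Re}(\mathbf nK)=h^--s_0^{1/3}h^-(s_0\,\cdot)\ \text{ on }\Gamma.$$

By (7), $|D_\infty|\lesssim|Z|^{-1/4}$ on both sides of $\Gamma$. Approximating $w_\infty$ by compactly supported functions, we see that $D_\infty=o(|Z|^{-1/4})$ at infinity. Hence $ZKD_\infty\to0$ at infinity in $Q$, and along both sides of $\Sigma$. By Lemma 4.6 and the Phragmén–Lindelöf theorem, the convergence is uniform in $\Sigma$ too.

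We apply Cauchy's theorem to $KD_\infty$ in $Q$ and in $\Sigma$. The Plemelj jump formula gives $\int_\Gamma Kw_\infty^+\,dZ=0$, as an improper integral. Its imaginary part reads
$$\int_\Gamma w_\infty^+\,\big(h^--s_0^{1/3}h^-(s_0\,\cdot)\big)\,|dZ|=0.$$
Neither $w_\infty$ nor $s_0$ depends on $\chi$, so we may let $\chi$ concentrate at $1$. By the Cauchy–Schwarz inequality,
$$\int_\Gamma|Z|^{1/2}h^2=\int_\Gamma|Z|^{1/2}\,h\cdot s_0^{1/3}h(s_0\,\cdot)\le s_0^{-5/12}\int_\Gamma|Z|^{1/2}h^2.$$
Since $s_0>1$, we get $h=0$.

Now $G$ is bounded near $0$, so (20) forces $\operatorname{Re}(\mathbf n\,c_1Z^{-1/3})=0$ on both rays. That is, $\operatorname{Im}c_1=\operatorname{Re}(c_1e^{-i\pi/6})=0$, and so $c_1=0$. This contradicts $c_0\neq0$. Hence (15) cannot hold along any sequence. ∎

## 5 General polygonal meshes

The proof of Theorem 1.3 uses the fact that, on a polygon, the Laplacian has no stable polynomial right inverse.

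**Lemma 5.1.** *For every polygon $E$ there is $c>0$ with the following property. For all large $p$, there is $g\in\mathbb P_{p-2}$ with $\|g\|_{0,E}=1$ and*
$$|(g,\Delta\phi)_{0,E}|\le e^{-cp}|\phi|_{1,E}\qquad\forall\phi\in\mathbb P_p .$$

*Proof.* Put a vertex of the convex hull of $E$ at $0$. Enclose $E$ in a parallelogram $\{x_1e_1+x_2e_2:0\le x_j\le1\}$. For small $t>0$, let $a=-t(e_1+e_2)$ and $v=\log|z-a|$.

If $|\operatorname{Im}\theta_j|\le c'\sqrt t$ with $c'$ small, both numbers $\sin^2(\theta_j/2)+t$ lie in a narrow sector around the positive axis. So $z-a$ does not vanish at the corresponding complex points. Chebyshev truncation gives $\phi_p\in\mathbb P_p$ with
$$\|v-\phi_p\|_{2,E}\le C_t\,e^{-c'\sqrt t\,p/2}.$$

On the other hand, let $\phi\in\mathbb P_p$ be harmonic. Then $P=1-2(z-a)\partial_z\phi$ is a polynomial in $z$ of degree at most $p$, with $P(a)=1$ and $|P|\lesssim|\nabla(v-\phi)|$ on $E$. Take a triangle in $E$ with a vertex at $0$ and angle $\omega$ there. The Green function of its exterior is $O(t^\rho)$ at $a$, where $\rho=\pi/(2\pi-\omega)>1/2$. The Bernstein–Walsh inequality and (2) give
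$$|v-\phi|_{1,E}\gtrsim p^{-2}e^{-Ct^\rho p}.$$

Fix $t$ so small that $Ct^\rho<c'\sqrt t/4$. Then $\|\Delta\phi_p\|_0$ is exponentially smaller than the $H^1$ distance of $\phi_p$ from the harmonic polynomials in $\mathbb P_p$. The Laplacian is a bijection from $\mathbb P_p$ modulo harmonic polynomials onto $\mathbb P_{p-2}$, and we have shown that it has a singular value at most $e^{-cp}$. We take for $g$ a corresponding left singular vector. ∎

*Proof of Theorem 1.3.* Fix $E\in\mathcal T$, and extend $g$ by zero. Solving the Dirichlet problem on a disc containing $E$, we can write each $g'\in\mathbb P_k$ as $\Delta\phi$ with $\phi\in\mathbb P_{k+2}$ and $|\phi|_{1,E}\le C^{k+1}\|g'\|_{0,E}$. Hence $\|\Pi_kg\|_0\le e^{-cp/2}$ for $k=\lfloor c''p\rfloor$ with $c''$ small. It follows that
$$|(g,v)|\lesssim p^{-1}|v|_{1,\Omega}\qquad\forall v\in H^1_0(\Omega).\tag{21}$$

Let $v_0\in V_p(E)\cap H^1_0(E)$ satisfy $\Pi v_0=g$. By Lemma 5.1, $|\Pi^\nabla v_0|_1\le e^{-cp}$, and the mean of $v_0$ is exponentially small too. Thus $a_p(v_0,v_0)\to\sigma_E$.

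Write $T_pf=u_p$. The operator $B=\Pi T_p$ is symmetric and positive semidefinite on piecewise polynomials of degree at most $p-2$. For large $p$,
$$(g,Bg)\ge\frac{(g,v_0)^2}{a_p(v_0,v_0)}\ge2\lambda,\qquad\lambda:=\frac1{4\sigma_E}.$$
Let $X$ be the span of the eigenvectors of $B$ with eigenvalue at least $\lambda$, and let $g_X$ be the projection of $g$ onto $X$. Then $(g,T_pg_X)\ge\lambda$. By (21),
$$\Lambda:=\max\{|T_pg'|_{1,\Omega}:\ g'\in X,\ \|g'\|_0=1\}\gtrsim p.$$

Take a maximizer $g'$, and set $f=T_p(B|_X)^{-1}g'$. Then $\Pi f=g'$, so $|T_pf|_1=\Lambda$. Moreover $|f|_1\le\Lambda/\lambda$ and $\|f\|_0\le1+Cp^{-1}|f|_1\lesssim\Lambda/p$. By interpolation, $\|f\|_s\lesssim\Lambda p^{s-1}$, which proves the bound on the norm. The last assertion follows from the Banach–Steinhaus theorem. ∎

**Remark 2.** These results are compatible with the a priori estimates of [1, 6], which contain the pollution factor. They are asymptotic, and we give no explicit degree at which the growth sets in. For $f=1$ we have treated only meshes of squares, and we make no claim about stabilizations whose weights grow with $p$.
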